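\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Plog}{\mathcal{P}_{\log}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{Fine structure of the high temperature convolution: atoms, support and sharp smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $c$-convolution of Mergny and Potters joins the classical convolution to the free one, and Mergny recently proved that it preserves probability measures. We describe the resulting measure for every $c\in(0,\infty)$, when the two summands have a finite logarithmic moment and are not Dirac masses. It has the same atoms as the free convolution and no singular continuous part. Its support is an explicit set which depends only on the two supports, and on this set its density is locally bounded below, apart from locally finitely many points. Let $\theta(y)$ be the largest total mass of two points, one in each support, with sum $y$. If $\theta(y)<1$, the distribution function is H\"older near $y$ of every order below $c(1-\theta(y))$, and this exponent is optimal when the maximum is attained at a single pair, made of two atoms. We also prove a local $c$-central limit theorem which assumes only a finite, non-zero variance.
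\end{abstract}

\section{Introduction}

When two large self-adjoint matrices in generic position are added, the spectrum of the sum is described by the free convolution $\mu\boxplus\nu$ of their spectral measures \cite{Voi}. If the Dyson index $\beta$ decreases with the size $N$ so that $N\beta/2\to c$, another operation appears. This \emph{$c$-convolution} $\mu\oplus_c\nu$ was introduced by Mergny and Potters \cite{MP} through the rank one Harish-Chandra-Itzykson-Zuber (HCIZ) integral, and by Benaych-Georges, Cuenca and Gorin \cite{BCG} through Bessel generating functions. Its moments tend to those of $\mu*\nu$ as $c\to0$ and to those of $\mu\boxplus\nu$ as $c\to\infty$.

The two extreme operations produce very different measures. A classical convolution can be purely atomic or singular continuous. For a free convolution of two measures which are not Dirac masses, Bercovici and Voiculescu \cite{BV98} showed that an atom needs two atoms of total mass larger than one, and Belinschi \cite{Bel} showed that there is no singular continuous part. Fujie \cite{Fuj} found the analogous rule for the atoms of the finite free convolution. Table \ref{tab} places the results of this note between the two known cases.

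\begin{table}[htb]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & Classical & $0<c<\infty$ & Free\\
\hline
Mass at $y$ & $\sum_x\mu\{x\}\nu\{y-x\}$ & $(\theta(y)-1)_+$ & $(\theta(y)-1)_+$\\
Singular continuous part & possible & none & none\\
Support & closure of $S+T$ & closure of $\Sigma$ & depends on the weights\\
\hline
\end{tabular}
\caption{\label{tab}The three convolutions of two measures with supports $S$ and $T$, neither being a Dirac mass. See \eqref{theta} and \eqref{Sigma} for $\theta$ and $\Sigma$.}
\end{table}

Much less is known for intermediate $c$. Even the positivity of $\mu\oplus_c\nu$ was left open in \cite{MP,BCG}. It was checked for two symmetric Bernoulli laws \cite{M22} and for a $c$-Gaussian summand \cite{NTT}. Mergny \cite{M26} then proved it on the whole set $\Plog$ of probability measures with $\int\log(1+|x|)\,\mu(dx)<\infty$, using a convolution theorem for prestarlike functions. He also showed that, for compact supports, $\mu\oplus_c\nu$ lives on the sum of their convex hulls. To our knowledge this is the strongest general result so far. It does not say whether there is a density, where the mass is located, or how smooth the measure is.

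In this note we take Mergny's theorem as given and answer these questions in the same generality. Write $S=\supp\mu$, $T=\supp\nu$ and
\begin{align}
\theta(y)&:=\max\big\{\mu\{x\}+\nu\{y-x\}\;:\;x\in S,\ y-x\in T\big\}\,,\label{theta}\\
\Sigma&:=(S+\conv T)\cap(\conv S+T)\,,\label{Sigma}
\end{align}
where $\conv$ is the convex hull and $\max\emptyset=0$. The maximum exists because only finitely many $x$ give a value above any positive level. We write $F_\rho(y)=\rho((-\infty,y])$. For $\sigma>0$, a function is \emph{of class $C^\sigma$} if it has $\lceil\sigma\rceil-1$ derivatives, the last one being H\"older of exponent $\sigma+1-\lceil\sigma\rceil\in(0,1]$.

\begin{theorem}\label{main}
Let $c>0$, let $\mu,\nu\in\Plog$, neither being a Dirac mass, and let $\rho=\mu\oplus_c\nu$.
\begin{enumerate}
\item[(a)] For every $y$ one has $\rho\{y\}=(\theta(y)-1)_+$. The rest of $\rho$ is absolutely continuous. We call $f$ its density.
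\item[(b)] The support of $\rho$ is the closure of $\Sigma$. Apart from a locally finite set, every point of the support has a neighbourhood on which $f$ is a.e.\ bounded below by a positive constant.
\item[(c)] If $0<\sigma<c(1-\theta(y_0))$, then $F_\rho$ is of class $C^\sigma$ near $y_0$. If also $\sigma<1$, there is a constant $C$ such that for a.e.\ $y$ near $y_0$
\begin{equation}\label{riesz}
f(y)\le C+C\int|y-x|^{\sigma-1}\,(\mu*\nu)(dx)\,.
\end{equation}
Outside the closure of $S+T$, the density is real analytic.
\item[(d)] Suppose that $\theta(y_0)\le1$ and that the maximum in \eqref{theta} is attained at a single $x$, with $\mu\{x\}>0$ and $\nu\{y_0-x\}>0$. Then $F_\rho$ is not of class $C^\sigma$ near $y_0$ for any $\sigma>c(1-\theta(y_0))$.
\end{enumerate}
\end{theorem}

Thus neither the atoms nor the support depend on $c$. What the parameter controls is the smoothness, and for measures without atoms $c$ is exactly the critical exponent.

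\begin{corollary}\label{atomless}
Let $c>0$. If $\mu,\nu\in\Plog$ have no atoms, then $F_{\mu\oplus_c\nu}$ is locally of class $C^\sigma$ for every $\sigma\in(0,c)$. There are atomless $\mu,\nu$ on $[0,1]$ for which it is of class $C^c$ on no subinterval of $(0,2)$. In particular, all $c$-convolutions of atomless measures in $\Plog$ have a continuous density if and only if $c>1$.
\end{corollary}

The same estimates strengthen the central limit theorem of \cite{MP}. Its limit, the $c$-Gaussian law, has density
\[
f_G(y)=\frac{\sqrt{c+1}}{\sqrt{2\pi}\,\Gamma(c+1)}\,\big|D_{-c}(\ii\sqrt{c+1}\,y)\big|^{-2},
\]
where $D_{-c}$ is the parabolic cylinder function. The next statement is a counterpart of the superconvergence of free probability \cite{BV95,Wang}. It fails at $c=0$ for lattice laws.

\begin{corollary}\label{clt}
Let $c>0$, let $\mu$ have mean $0$ and variance $1$, and let $\mu_n$ be the image of $\mu^{\oplus_c n}$ under $x\mapsto x/\sqrt n$. Fix an integer $m\ge0$. For $n$ large, $\mu_n$ has an $m$ times continuously differentiable density, and these densities converge to $f_G$ locally uniformly together with their first $m$ derivatives. In particular $\mu_n$ converges in total variation.
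\end{corollary}

The proof rests on two representations. The first writes the transform which defines $\rho$ as an integral over the upper half-plane. It compares $\rho$ with the classical convolution $\mu*\nu$ and gives (a), (c) and (d). The second expresses the density through the means and the variances of two independent Dirichlet processes. Its integrand is positive, and this gives the lower bound in (b).

Section \ref{S2} collects the known facts that we use. Section \ref{S3} contains the half-plane representation and proves (c). In Section \ref{S4} we zoom in on a sum of two atoms and obtain (a) and (d). Section \ref{S5} contains the second representation and proves (b). The corollaries and some examples are in Section \ref{S6}.

\section{Review of some facts on the Markov-Krein transform}\label{S2}

\subsection{Dirichlet means and the $c$-convolution}

Fix $c>0$ and write $(c)_k=\Gamma(c+k)/\Gamma(c)$. Let $\mathbf D_\mu$ be the Dirichlet process with parameter $c\mu$ \cite{Fer}. This random probability measure has the following standard properties.
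\begin{itemize}
\item If $A_1,\dots,A_m$ is a partition into sets of positive $\mu$-measure, the vector $(\mathbf D_\mu(A_j))_j$ has the Dirichlet law with parameters $c\mu(A_j)$. This vector and the $m$ normalized restrictions of $\mathbf D_\mu$ to the $A_j$ are independent.
\item The image of $\mathbf D_\mu$ under a measurable map $g$ is the Dirichlet process of the image of $\mu$. If $\int\log(1+|g|)\,d\mu<\infty$, then $\int|g|\,d\mathbf D_\mu<\infty$ almost surely \cite{FT}.
\end{itemize}
For $\mu\in\Plog$, the mean and the variance
\[
X_\mu=\int x\,\mathbf D_\mu(dx)\,,\qquad V_\mu=\int(x-X_\mu)^2\,\mathbf D_\mu(dx)
\]
are therefore finite. The law of $X_\mu$ is the \emph{Markov-Krein transform} of $\mu$. It is carried by $\conv\supp\mu$, and for $\im z>0$ it satisfies \cite{CR,Ker}, \cite[Theorem 1]{LR}
\begin{equation}\label{MK}
U_\mu(z):=\exp\Big\{-c\int\log\frac{z-x}{\ii}\,\mu(dx)\Big\}=\E\Big(\frac{z-X_\mu}{\ii}\Big)^{-c}\,.
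\end{equation}
We use principal branches, so $U_\mu$ differs from the function of \cite{MP} by a constant phase. The high temperature HCIZ integral is $\mathcal I_\mu(t)=\E e^{tX_\mu}$. With $\varphi_\mu(t)=\mathcal I_\mu(-\ii t)$, the gamma integral gives
\begin{equation}\label{Fourier}
U_\mu(z)=\int_0^\infty\psi_\mu(t)e^{\ii tz}dt\,,\qquad\psi_\mu(t):=\frac{t^{c-1}\varphi_\mu(t)}{\Gamma(c)}\,.
\end{equation}
Mergny's theorem \cite[Theorem 1.4(i)]{M26} states that for $\mu,\nu\in\Plog$ there is a unique $\rho=\mu\oplus_c\nu$ in $\Plog$ such that $X_\rho$ has the law of $X_\mu+X_\nu$, with independent summands. Equivalently,
\begin{equation}\label{conv}
\varphi_\rho=\varphi_\mu\varphi_\nu\,,\qquad\text{or}\qquad U_\rho(z)=\E\,U_\mu(z-X_\nu)\,.
\end{equation}

\subsection{Reading a measure from the function $U$}

Let $\mu\in\Plog$ and let $\mathcal G_\mu(z)=\int(z-x)^{-1}\mu(dx)$. By definition $U_\mu'=-c\,\mathcal G_\mu U_\mu$, and for $R\ge\max(1,|z|)$
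\begin{equation}\label{size}
0<\exp\Big\{-c\int\log(R+|x|)\,\mu(dx)\Big\}\le|U_\mu(z)|\le\dist(z,\supp\mu)^{-c}\,.
\end{equation}
As $\eps\to0$, the ratio $\log|y+\ii\eps-x|/\log\eps$ tends to $\mathbf 1_{x=y}$, and for $\eps\le1/e$ its modulus is at most $1+\log(1+|y-x|)$. By dominated convergence,
\begin{equation}\label{atomU}
|U_\mu(y+\ii\eps)|=\eps^{-c\mu\{y\}+o(1)}\,.
\end{equation}
Similarly, at every continuity point of $F_\mu$,
\begin{equation}\label{cdf}
\lim_{\eps\to0}\im\log U_\mu(y+\ii\eps)=\pi c\,\big(F_\mu(y)-\tfrac12\big)\,.
\end{equation}
Suppose that $U_\mu$ extends continuously to an open interval of $\R$. By \eqref{size} so does $\log U_\mu$. Then $F_\mu$ is continuous on this interval, and it is of class $C^\sigma$, or analytic, whenever the boundary function of $U_\mu$ is.

In Sections \ref{S3} to \ref{S5}, the measures $\mu,\nu,\rho$ are as in Theorem \ref{main}. The set
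\[
\mathcal E:=\{y:\theta(y)\ge1\}
\]
is finite. Indeed, $\mu\{a\}+\nu\{b\}\ge1$ forces $\mu\{a\}\ge1-\max_x\nu\{x\}>0$, and similarly for $\nu\{b\}$.

\section{Half-plane representation and smoothness}\label{S3}

\subsection{Half-plane representation}

The following identity is of Littlewood-Paley type. For an integer $n\ge0$ put
\[
k=n+2+\lceil c\rceil\,,\qquad\gamma=2k+c-n-1>1\,,\qquad C_n=\frac{\ii^n(-1)^k2^\gamma\,\Gamma(c)}{2\pi\,\Gamma(\gamma)}\,.
\]
For $j=1,2$ let $U_j(z)=\int_0^\infty\psi_j(t)e^{\ii tz}dt$, where $|\psi_j(t)|\le Ct^{a_j-1}$ with $a_j>0$ and $a_1+a_2+n>c$. Given $y\in\R$, we write throughout
\[
z_1=u+\ii\eta\,,\qquad z_2=y-u+\ii\eta\qquad(u\in\R,\ \eta>0)\,.
\]
The functions $t^k\psi_j(t)e^{-t\eta}$ are square integrable, so Plancherel's theorem gives
\[
\int_\R U_1^{(k)}(z_1)U_2^{(k)}(z_2)\,du=2\pi(-1)^k\int_0^\infty t^{2k}\psi_1(t)\psi_2(t)e^{\ii ty-2t\eta}dt\,.
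\]
We integrate this against $(\eta-\eps)^{\gamma-1}$ over $\eta>\eps$. Since $\int_\eps^\infty(\eta-\eps)^{\gamma-1}e^{-2t\eta}d\eta=\Gamma(\gamma)(2t)^{-\gamma}e^{-2t\eps}$, we get
\begin{equation}\label{general}
C_n\int_\eps^\infty\!(\eta-\eps)^{\gamma-1}\!\int_\R U_1^{(k)}(z_1)U_2^{(k)}(z_2)\,du\,d\eta=\ii^n\,\Gamma(c)\int_0^\infty t^{n+1-c}\psi_1\psi_2\,e^{\ii t(y+2\ii\eps)}dt\,.
\end{equation}
Fubini's theorem applies because the last integral converges absolutely. By \eqref{conv} we have $\Gamma(c)t^{1-c}\psi_\mu\psi_\nu=\psi_\rho$, and therefore
\begin{equation}\label{area}
\boxed{\;U_\rho^{(n)}(y+2\ii\eps)=C_n\int_\eps^\infty(\eta-\eps)^{\gamma-1}\int_\R U_\mu^{(k)}(z_1)\,U_\nu^{(k)}(z_2)\,du\,d\eta\;}\,.
\end{equation}

\subsection{Comparison with the classical convolution}

We first bound the derivatives of $U_\mu$. For small $h$,
\[
\frac{U_\mu(z-h)}{U_\mu(z)}=\exp\Big\{c\sum_{j\ge1}\frac{g_jh^j}{j}\Big\}\,,\qquad g_j=\int\frac{\mu(dx)}{(z-x)^j}\,.
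\]
The coefficient of $h^k$ is a polynomial in $g_1,\dots,g_k$ with positive coefficients. If $r^k=\int|z-x|^{-k}\mu(dx)$, H\"older's inequality gives $|g_j|\le r^j$ for $j\le k$. So this coefficient is at most the corresponding one of $(1-rh)^{-c}$ in modulus, which is $(c)_kr^k/k!$. For every integer $k\ge2$ it follows that
\begin{equation}\label{deriv}
|U_\mu^{(k)}(z)|\le(c)_k\,|U_\mu(z)|\,\dist(z,S)^{2-k}\,\frac{P_\mu(z)}{\im z}\,,\qquad P_\mu(z):=\int\frac{\im z}{|z-x|^2}\,\mu(dx)\,.
\end{equation}
Let $d_1=\dist(z_1,S)\ge\eta$ and $d_2=\dist(z_2,T)\ge\eta$, and set
\[
\omega=\frac{\eta^2}{d_1d_2}\le1\,,\qquad H=\omega^c\,|U_\mu(z_1)U_\nu(z_2)|\,.
\]
We have $\eta^{\gamma-3}(d_1d_2)^{2-k}=\eta^{c-n}\omega^{k-2}$ and $k-2\ge n+c$. Hence the integrand of \eqref{area} satisfies
\begin{equation}\label{integrand}
(\eta-\eps)^{\gamma-1}\big|U_\mu^{(k)}(z_1)U_\nu^{(k)}(z_2)\big|\le(c)_k^2\,\eta^{c-n}\,\omega^n\,H\,P_\mu(z_1)P_\nu(z_2)\,.
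\end{equation}
The classical convolution enters through the semigroup property of the Poisson kernel:
\begin{equation}\label{poisson}
\int_\R P_\mu(z_1)P_\nu(z_2)\,du=\pi P_{\mu*\nu}(y+2\ii\eta)\le\frac{\pi}{2\eta}\,.
\end{equation}
It remains to bound $H$. By \eqref{size},
\begin{equation}\label{Htrivial}
H\le\Big(\frac{\eta}{d_1d_2}\Big)^{2c}\le\max(d_1,d_2)^{-2c}\le\eta^{-2c}\,.
\end{equation}
Close to the real axis, the size of $H$ is governed by the atoms.

\begin{lemma}\label{Hlemma}
Let $y_0\in\R$ and let $Z\subset\R$ be closed. Let $\theta_Z$ be the maximum \eqref{theta} at $y_0$, restricted to $x\in Z$, and let $\theta'>\theta_Z$. There is $r\in(0,1]$ such that $H\le r^{-2c}\eta^{-c\theta'}$ for all $u\in Z$, $|y-y_0|\le r$ and $0<\eta\le1$.
\end{lemma}

\begin{proof}
We claim that, for $r$ small, every $u\in Z$ and $y$ with $|y-y_0|\le r$ satisfy at least one of
\[
\dist(u,S)\ge r\,,\qquad\dist(y-u,T)\ge r\,,\qquad m_1+m_2\le\theta'\,,
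\]
where $m_1=\mu([u-r,u+r])$ and $m_2=\nu([y-u-r,y-u+r])$. If not, all three fail along sequences $r_j\to0$, $y_j\to y_0$ and $u_j\in Z$. The $u_j$ are bounded, since $\theta'>0$ and both masses tend to zero when $|u_j|\to\infty$. A limit point $x$ then satisfies $x\in Z\cap S$, $y_0-x\in T$ and $\mu\{x\}+\nu\{y_0-x\}\ge\theta'$, a contradiction.

In the first two cases, \eqref{Htrivial} gives $H\le r^{-2c}$. In the third case, we use $|U_\mu(z_1)|\le\eta^{-cm_1}r^{-c}$ and $|U_\nu(z_2)|\le\eta^{-cm_2}r^{-c}$, which follow from \eqref{MK}.
\end{proof}

Now let $\sigma$ be any real number, possibly negative, with $\sigma<c(1-\theta(y_0))$. We apply the lemma with $Z=\R$ and $\sigma=c(1-\theta')$ when $\eta\le1$, and we use \eqref{Htrivial} when $\eta>1$. With \eqref{area}, \eqref{integrand} and \eqref{poisson}, this gives an open interval $J\ni y_0$ such that for $y\in J$ and $0<\eps\le1$
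\begin{equation}\label{key}
\boxed{\;|U_\rho^{(n)}(y+2\ii\eps)|\le C+C\int_\eps^1\eta^{\sigma-n}P_{\mu*\nu}(y+2\ii\eta)\,d\eta\;}\,.
\end{equation}
Here $C$ does not depend on $y$ or $\eps$. In particular, if $\sigma\ne n$,
\begin{equation}\label{key2}
|U_\rho^{(n)}(y+2\ii\eps)|\le C(1+\eps^{\sigma-n})\,.
\end{equation}

\subsection{Absolute continuity and smoothness}\label{S33}

We now prove part (c) of Theorem \ref{main}. Let $y_0\notin\mathcal E$.

\paragraph{Absolute continuity:} Take $0<\sigma<\min(1,c(1-\theta(y_0)))$ and $n=1$. By scaling,
\[
\int_0^\infty\eta^{\sigma-1}\frac{2\eta}{(y-x)^2+4\eta^2}\,d\eta=C|y-x|^{\sigma-1}\,.
\]
So \eqref{key} bounds $|U'_\rho(y+2\ii\eps)|$ by the right-hand side of \eqref{riesz}, uniformly in $\eps$. This bound is integrable on $J$. By \eqref{size}, the same is true of $|\mathcal G_\rho(y+2\ii\eps)|$. Since $\rho$ is the weak limit of the measures $-\pi^{-1}\im\mathcal G_\rho(y+2\ii\eps)\,dy$, it is absolutely continuous on $J$ and satisfies \eqref{riesz}. Consequently \emph{the singular part of $\rho$ is carried by the finite set $\mathcal E$}.

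\paragraph{H\"older regularity:} It is enough to treat non-integer $\sigma\in(0,c(1-\theta(y_0)))$. Let $n=\lceil\sigma\rceil$. By \eqref{key2}, the derivatives of $U_\rho$ of order less than $n$ are bounded above $J$, and $U_\rho^{(n)}(y+\ii\eps)=O(\eps^{\sigma-n})$. We use the argument of Hardy and Littlewood \cite[Theorem 5.1]{Dur}: join two points at distance $h$ by a path which first rises by $h$, then crosses, then comes down. Integrating $U_\rho^{(n)}$ along it shows that $U_\rho^{(n-1)}$ is H\"older of exponent $\sigma-n+1$ up to the real axis. Thus $U_\rho$ extends continuously to $J$, with a boundary function of class $C^\sigma$. By \eqref{cdf}, $F_\rho$ is of class $C^\sigma$ near $y_0$.

\paragraph{Analyticity:} Suppose that $\dist(y,S+T)\ge2d>0$. Then $\max(d_1,d_2)\ge d$ for every $u$, so that $\eta^{-n}\omega^n\le d^{-n}$ and $H\le\max(d,\eta)^{-2c}$. By \eqref{area}, \eqref{integrand} and \eqref{poisson},
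\[
|U_\rho^{(n)}(y+2\ii\eps)|\le\frac\pi2\,|C_n|\,(c)_k^2\,d^{-n}\int_0^\infty\eta^{c-1}\max(d,\eta)^{-2c}d\eta\,.
\]
Since $k-n$ and $\gamma-n$ do not depend on $n$, the right-hand side is at most $A^{n+1}n!$ for some $A=A(c,d)$. The Taylor series of $U_\rho$ at $y+2\ii\eps$ therefore has radius at least $1/A$, whatever $\eps$. So $U_\rho$ continues analytically across $y$, and $F_\rho$ is analytic near $y$. This proves (c).

\section{Behavior near a sum of two atoms}\label{S4}

\subsection{Scaling limit}

\begin{lemma}\label{blowup}
Suppose that the maximum $\theta=\theta(y)$ in \eqref{theta} is attained only at $x=a$. Put $b=y-a$, and suppose that $p=\mu\{a\}$ and $q=\nu\{b\}$ are positive. For every integer $n\ge0$ with $n>c(1-\theta)$,
\begin{equation}\label{limit}
\lim_{\eps\to0}\frac{U_\rho^{(n)}(y+2\ii\eps)}{\eps^{c-n}\,U_\mu(a+\ii\eps)\,U_\nu(b+\ii\eps)}=\frac{\ii^n\,\Gamma(c)\,\Gamma(n-c(1-\theta))}{2^{\,n-c(1-\theta)}\,\Gamma(cp)\,\Gamma(cq)}\ne0\,.
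\end{equation}
In particular, by \eqref{atomU},
\begin{equation}\label{exact}
|U_\rho^{(n)}(y+2\ii\eps)|=\eps^{\,c(1-\theta)-n+o(1)}\,.
\end{equation}
\end{lemma}

\begin{proof}
By translation we may take $a=b=y=0$, so that $|z_2|=|z_1|$. Call $N_\eps$ the denominator in \eqref{limit}. By \eqref{atomU}, $|N_\eps|=\eps^{c(1-\theta)-n+o(1)}$. Choose $\delta\in(0,\theta/3)$ with $n>c(1-\theta+3\delta)$. Then choose $r\in(0,1]$ such that $\mu$ and $\nu$ both give mass at most $\delta$ to $\{0<|x|\le2r\}$. For $R>1$ and $\eps<r/R$, we cut the integral \eqref{area} into three regions.

\emph{Inner region, $|z_1|\le R\eps$.} Put $W_\mu^\eps(w)=U_\mu(\eps w)/U_\mu(\ii\eps)$, and define $W^\eps_\nu$ in the same way. For $w$ in a compact subset of the upper half-plane, $\log\frac{\eps w-x}{\ii\eps-x}$ is bounded uniformly in $x$ and $\eps$, and it tends to $0$ when $x\neq0$. Hence
\[
W_\mu^\eps(w)\to U_1(w):=(w/\ii)^{-cp}\,,\qquad W_\nu^\eps(w)\to U_2(w):=(w/\ii)^{-cq}\,,
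\]
locally uniformly with all derivatives. We substitute $z_1=\eps w$ and use $\gamma+1-2k=c-n$. The contribution of the inner region, divided by $N_\eps$, tends to
\[
C_n\int_{\im w>1,\ |w|\le R}(\im w-1)^{\gamma-1}\,U_1^{(k)}(w)\,U_2^{(k)}(-\bar w)\,d^2w\,.
\]
The integrand is $O(|w|^{c(1-\theta)-n-2})$, so the integral converges absolutely as $R\to\infty$. Its limit is given by \eqref{general} with $y=0$, $\eps=1$, $\psi_1=t^{cp-1}/\Gamma(cp)$ and $\psi_2=t^{cq-1}/\Gamma(cq)$. This is the right-hand side of \eqref{limit}.

\emph{Middle region, $R\eps<|z_1|\le r$.} Again write $z_1=\eps w$. Since $\im w\ge1$, we have $|w-\ii|\le|w|$, and so
\[
\frac{|\ii\eps-x|}{|\eps w-x|}\le1+\frac{\eps|w|}{|\eps w-x|}\,.
\]
This is at most $2|w|$ for every $x$, and at most $2$ for $|x|>2r$. Treating the atom at $0$ separately, we get $|W_\mu^\eps(w)|\le2^c|w|^{-c(p-\delta)}$, and similarly for $\nu$. As $|w|\ge\max(R,\eta/\eps)$,
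\[
H\le4^c\,|U_\mu(\ii\eps)U_\nu(\ii\eps)|\;R^{-c\delta}\,(\eta/\eps)^{-c(\theta-3\delta)}\,.
\]
By \eqref{integrand}, \eqref{poisson} and the choice of $\delta$, this region contributes at most $CR^{-c\delta}|N_\eps|$, with $C$ independent of $R$ and $\eps$.

\emph{Outer region, $|z_1|>r$.} The part $\eta>r/2$ contributes $O(1)$, by \eqref{Htrivial}. On the rest, $u$ lies in $Z=\{|u|\ge r/2\}$. Since the maximizer is unique, $\theta_Z<\theta$. Take $\theta'\in(\theta_Z,\theta)$ with $n>c(1-\theta')$. By Lemma \ref{Hlemma}, this part contributes $O(\eps^{c(1-\theta')-n})$. Both terms are $o(|N_\eps|)$.

Letting $\eps\to0$ and then $R\to\infty$ proves \eqref{limit}.
\end{proof}

\subsection{Atoms}

By Section \ref{S33}, part (a) only requires the value of $\rho\{y\}$ for $y\in\mathcal E$.

If $\theta(y)=1$, then \eqref{key2} with $n=0$ gives $U_\rho(y+2\ii\eps)=O(\eps^\sigma)$ for every $\sigma<0$. By \eqref{atomU}, $\rho\{y\}=0$.

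If $\theta(y)>1$, both masses of a maximizing pair are positive. The pair is unique, because two such pairs would give $\mu+\nu$ a total mass larger than $2$. So Lemma \ref{blowup} applies with $n=0$. Comparing \eqref{exact} with \eqref{atomU} gives $\rho\{y\}=\theta(y)-1$. This proves (a).

\subsection{Optimality of the exponent}

Under the assumptions of (d), suppose that $F_\rho$ is of class $C^\sigma$ on $[y_0-r,y_0+r]$ for some $\sigma>c(1-\theta(y_0))$. We may take $\sigma$ non-integer. For $j\ge1$ and $z=y_0+2\ii\eps$, integration by parts shows that $(\log U_\rho)^{(j)}(z)$ is a constant multiple of
\[
\int_\R F_\rho(x)(z-x)^{-j-1}dx\,.
\]
The part $|x-y_0|>r$ is $O(1)$. On $[y_0-r,y_0+r]$, write $F_\rho$ as its Taylor polynomial at $y_0$ plus $O(|x-y_0|^\sigma)$. The polynomial contributes $O(1)$, as one sees by moving the path to the lower half-circle. The remainder contributes $O(1+\eps^{\sigma-j})$. Thus
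\[
(\log U_\rho)^{(j)}(z)=O(1+\eps^{\sigma-j})\,.
\]
Integrating the case $j=1$ in $\eps$ shows that $U_\rho(z)$ is bounded. Now $U_\rho^{(n)}/U_\rho$ is a linear combination of products of derivatives of $\log U_\rho$ whose orders add up to $n$. For $n>\sigma$, each such product is $O(\eps^{\sigma-n})$. This contradicts \eqref{exact} and proves (d).

\section{Mean-variance representation and the support}\label{S5}

\subsection{Product of two HCIZ integrals}

Let $\mathcal J(v)={}_0F_1(;c;-v)=\sum_{l\ge0}(-v)^l/(l!\,(c)_l)$. If $\mu$ has compact support, then for all complex $t$ and $s$
\begin{equation}\label{product}
\boxed{\;\mathcal I_\mu(t)\,\mathcal I_\mu(s)=\E\big[e^{(t+s)X_\mu}\,\mathcal J(ts\,V_\mu)\big]\;}\,.
\end{equation}
To prove this, take $t,s$ real and small, and apply the Markov-Krein identity to the image of $\mu$ under the positive function $g(x)=(1-tx)(1-sx)$. This is an instance of the multivariate identity of Kerov and Tsilevich \cite{KT}. It reads $\E(\int g\,d\mathbf D_\mu)^{-c}=\exp\{-c\int\log g\,d\mu\}$, that is,
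\[
\E\big[(1-tX_\mu)(1-sX_\mu)+tsV_\mu\big]^{-c}=\E(1-tX_\mu)^{-c}\;\E(1-sX_\mu)^{-c}\,.
\]
The left-hand side equals
\[
\E\sum_{l\ge0}\frac{(c)_l}{l!}(-tsV_\mu)^l(1-tX_\mu)^{-c-l}(1-sX_\mu)^{-c-l}\,.
\]
On both sides, divide the coefficient of $t^ns^m$ by $(c)_n(c)_m$. This sends $t^l(1-tX)^{-c-l}$ to $t^le^{tX}/(c)_l$, and likewise in $s$. The result is \eqref{product}, whose two sides are entire.

\subsection{A positive formula for the density}

For $\eps>0$ let $g_\eps$ be the centered Gaussian density of variance $\eps$, and define for $y\in\R$ and $v,v'\ge0$
\[
\mathcal U_\eps(y)=\int_0^\infty\psi_\rho(t)e^{-\eps t^2/2+\ii ty}dt\,,\qquad
K_\eps(v,v')=\eps^{-c}e^{-(v+v')/\eps}\,{}_0F_1\Big(;c;\frac{vv'}{\eps^2}\Big)>0\,.
\]
We have
\[
\im\big(\mathcal U_\eps'\,\overline{\mathcal U_\eps}\big)(y)=\frac12\int_0^\infty\!\!\int_0^\infty(t+s)\,\psi_\rho(t)\overline{\psi_\rho(s)}\,e^{-\eps(t^2+s^2)/2+\ii(t-s)y}\,dt\,ds\,.
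\]
The map $(t,s)\mapsto(\tau,\lambda)=(t-s,ts)$ is a bijection onto $\R\times(0,\infty)$. Its Jacobian is $t+s$, and $t^2+s^2=\tau^2+2\lambda$.

Suppose first that $\mu$ and $\nu$ have compact support, and take $\mathbf D_\mu$ and $\mathbf D_\nu$ independent. By \eqref{conv}, and by \eqref{product} at the point $(-\ii t,\ii s)$,
\[
\psi_\rho(t)\overline{\psi_\rho(s)}=\frac{\lambda^{c-1}}{\Gamma(c)^2}\,\E\big[e^{-\ii\tau(X_\mu+X_\nu)}\mathcal J(\lambda V_\mu)\mathcal J(\lambda V_\nu)\big]\,.
\]
The integral over $\tau$ is Gaussian. The integral over $\lambda$ is Weber's second exponential integral \cite[\S13.31]{Wat}, valid for every $c>0$:
\[
\int_0^\infty\lambda^{c-1}e^{-\eps\lambda}\mathcal J(\lambda v)\mathcal J(\lambda v')\,d\lambda=\Gamma(c)\,K_\eps(v,v')\,.
\]
All the integrals converge absolutely, since the variances are bounded. We obtain, with equality,
\begin{equation}\label{positive}
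\boxed{\;\im\big(\mathcal U_\eps'\,\overline{\mathcal U_\eps}\big)(y)\ \ge\ \frac{\pi}{\Gamma(c)}\,\E\big[g_\eps(y-X_\mu-X_\nu)\,K_\eps(V_\mu,V_\nu)\big]\;}\,.
\end{equation}
As an inequality, \eqref{positive} holds for all $\mu,\nu\in\Plog$. Indeed, apply it to the images of $\mu$ and $\nu$ under $x\mapsto\max(-R,\min(x,R))$. As $R\to\infty$, the means and variances of the images of $\mathbf D_\mu$ and $\mathbf D_\nu$ converge almost surely. The left-hand side converges by dominated convergence, and Fatou's lemma applies on the right.

Next we show that, as $\eps\to0$,
\begin{equation}\label{L1}
\im\big(\mathcal U_\eps'\,\overline{\mathcal U_\eps}\big)\longrightarrow\pi c\,f\,|U_\rho|^2\qquad\text{in }L^1_{\rm loc}(\R\setminus\mathcal E)\,.
\end{equation}
Let $J$ be an interval as in Section \ref{S33}. There $U_\rho$ extends continuously, and the functions $U_\rho'(\cdot+\ii\eta)$ have an integrable majorant. Moreover $\mathcal G_\rho$ has boundary values almost everywhere, with imaginary part $-\pi f$. So the boundary function of $U_\rho$ is absolutely continuous on $J$, its derivative is $-c\,\mathcal G_\rho U_\rho$, and $\im(U_\rho'\overline{U_\rho})=\pi cf|U_\rho|^2$.

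By \eqref{Fourier}, $U_\rho(\cdot+\ii\eta)$ tends to a tempered distribution $\mathcal U$, which agrees with the boundary function on $J$, and $\mathcal U_\eps=\mathcal U*g_\eps$. Let $\chi\in C_c^\infty(J)$ be equal to $1$ near a compact interval $J'$. Then $(\chi\mathcal U)*g_\eps\to\chi\mathcal U$ uniformly, and the derivatives converge in $L^1$. On the other hand, $(1-\chi)\,g_\eps(y-\cdot)$ and its $y$-derivative tend to zero in the Schwartz space, uniformly for $y\in J'$. So the part $(1-\chi)\mathcal U$ contributes nothing in the limit, and \eqref{L1} follows.

\paragraph{Remark:} If $\mathbf D_\mu$ is thought of as the spectral measure of a matrix at the first basis vector, then $X_\mu$ is the corner entry and $V_\mu$ is the squared norm of the rest of the first column. That vector has $(N-1)\beta\approx2c$ real coordinates, and $\mathcal J$ is the radial Fourier kernel of this dimension, as in Kingman's random walks \cite{Kin}. Formula \eqref{positive} then has the shape of a Kac-Rice formula for the event that the first basis vector is an eigenvector of the sum. This picture is not used in the proofs.

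\subsection{Geometry of the set $\Sigma$}\label{S53}

Let $\Lambda$ be the set of $y$ for which there are $a<a'$ in $S$ and $b<b'$ in $T$ such that the pairs $\{a,a'\}$ and $\{y-b',y-b\}$ strictly interlace. For fixed $a,a',b,b'$, these $y$ fill the two open intervals
\begin{equation}\label{intervals}
(a+b,\ a+b+\ell)\quad\text{and}\quad(a'+b'-\ell,\ a'+b')\,,\qquad\ell=\min(a'-a,\,b'-b)\,.
\end{equation}
Their endpoints are the four sums $a+b$, $a+b'$, $a'+b$ and $a'+b'$. In particular $\Lambda$ is open.

We have $\Sigma=\Lambda\cup(S+T)$. The inclusion $\supset$ is clear. Conversely, let $y\in\Sigma\setminus(S+T)$. The sets $S$ and $y-T$ are disjoint, and each meets the convex hull of the other. So $t_1<a<t_2$ and $a_1<t<a_2$ for some $a,a_1,a_2\in S$ and $t,t_1,t_2\in y-T$. Then either $a_1<t<a<t_2$ or $t_1<a<t<a_2$, and $y\in\Lambda$.

Since neither support is a single point, there is $\ell_0>0$ such that each point of $S$ is at distance at least $\ell_0$ from some other point of $S$, and likewise for $T$. By \eqref{intervals}, each point of $S+T$ is an endpoint of an open interval of length $\ell_0$ contained in $\Lambda$. This property passes to the closure of $S+T$. Hence $\overline\Sigma=\overline\Lambda$.

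Finally, a point of $\overline\Lambda\setminus\Lambda$ is a limit of endpoints of intervals \eqref{intervals}, so it has the same property. If three such points lay in an interval of length less than $\ell_0$, the middle one could not have it. Therefore \emph{$\overline\Sigma\setminus\Lambda$ is locally finite}.

\subsection{Lower bound on the density}

Fix $y_0\in\Lambda$, with $a,a',b,b'$ as above, and let $\mathbf m(x)=(x,x^2)$. By interlacing, the two chords
\[
[\mathbf m(a),\mathbf m(a')]\qquad\text{and}\qquad[\mathbf m(y_0-b),\mathbf m(y_0-b')]
\]
of the parabola cross transversally. The crossing point is interior to both chords, and so lies strictly above the parabola.

For small $\delta>0$, let $A=(a-\delta,a+\delta)$ and $A'=(a'-\delta,a'+\delta)$, and let $A''$ be the rest of the line. The variable $B=\mathbf D_\mu(A)/\mathbf D_\mu(A\cup A')$ has a beta law, whose density is continuous and positive on $(0,1)$. It is independent of the $\sigma$-field $\mathcal F$ generated by $\mathbf D_\mu(A'')$ and the normalized restrictions of $\mathbf D_\mu$ to the three sets. (We omit $A''$ if it is $\mu$-null.) The event
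\[
\Omega=\Big\{\int_{A''}(1+x^2)\,\mathbf D_\mu(dx)\le\delta\Big\}\in\mathcal F
\]
has positive probability. Indeed, $\mathbf D_\mu(A'')$ is zero or a beta variable, and it is independent of the normalized restriction to $A''$, whose second moment is finite. On $\Omega$,
\[
\int\mathbf m\,d\mathbf D_\mu=B\,\mathbf e+(1-B)\,\mathbf e'\,,
\]
where $\mathbf e$ and $\mathbf e'$ are $\mathcal F$-measurable and within $O(\delta)$ of $\mathbf m(a)$ and $\mathbf m(a')$. The same construction for $\mathbf D_\nu$ gives $\tilde B$, $\tilde{\mathcal F}$ and $\tilde\Omega$. On $\tilde\Omega$, for $|y-y_0|\le\delta$,
\[
\int\mathbf m(y-x)\,\mathbf D_\nu(dx)=\tilde B\,\tilde{\mathbf e}+(1-\tilde B)\,\tilde{\mathbf e}'\,,
\]
where $\tilde{\mathbf e}$ and $\tilde{\mathbf e}'$ are $\tilde{\mathcal F}$-measurable and within $O(\delta)$ of $\mathbf m(y_0-b)$ and $\mathbf m(y_0-b')$.

Now fix $\delta$ small. By transversality, on $\Omega\cap\tilde\Omega$ the segments $[\mathbf e,\mathbf e']$ and $[\tilde{\mathbf e},\tilde{\mathbf e}']$ still cross, close to the original crossing point. They do so for a value of $(B,\tilde B)$ in a fixed compact subset of $(0,1)^2$. Below, $\kappa$ and $C$ are positive constants which do not depend on $y$, on $\eps$ small, or on the conditioning.

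Given $\mathcal F$ and $\tilde{\mathcal F}$, on $\Omega\cap\tilde\Omega$, the pair $(B,\tilde B)$ falls within $\sqrt\eps$ of that value with probability at least $\kappa\eps$. When it does, the two vectors of moments above differ by at most $C\sqrt\eps$. A variance is unchanged by the reflection $x\mapsto y-x$. Hence
\[
|y-X_\mu-X_\nu|\le C\sqrt\eps\,,\qquad|V_\mu-V_\nu|\le C\sqrt\eps\,,\qquad\kappa\le V_\mu,V_\nu\le C\,.
\]
The classical asymptotics ${}_0F_1(;c;w^2)\sim\Gamma(c)\,w^{1/2-c}e^{2w}/\sqrt{4\pi}$, as $w\to+\infty$, give
\[
K_\eps(v,v')\sim\frac{\Gamma(c)}{\sqrt{4\pi\eps}}\,(vv')^{1/4-c/2}\,e^{-(\sqrt v-\sqrt{v'})^2/\eps}\,,
\]
uniformly for $v,v'\in[\kappa,C]$. So on the event just described, both $g_\eps(y-X_\mu-X_\nu)$ and $K_\eps(V_\mu,V_\nu)$ are at least a constant times $\eps^{-1/2}$. This event has probability at least a constant times $\eps$. The right-hand side of \eqref{positive} is therefore bounded below by a positive constant, for all $|y-y_0|\le\delta$ and all small $\eps$.

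If $y_0\notin\mathcal E$, then $U_\rho$ is bounded near $y_0$, and \eqref{L1} shows that \emph{$f$ is a.e.\ bounded below by a positive constant near $y_0$}. Since $\Lambda$ is open and $\mathcal E$ is finite, it follows that $\supp\rho\supset\overline\Lambda=\overline\Sigma$.

\subsection{Gaps}

Let $y_0\notin\overline\Sigma$. Then $d=\dist(y_0,S+T)>0$. Exchanging $\mu$ and $\nu$ if needed, we may assume that the closed interval $I=y_0-\conv T$ does not meet $S$. Its finite endpoints belong to $y_0-T$, so $\dist(I,S)\ge d$.

On the $d/2$-neighbourhood of $I$, the function $F_\mu$ is constant. By \eqref{size} and \eqref{cdf}, $U_\mu$ is bounded above this neighbourhood and extends continuously to it, with a constant argument. Now $y_0-X_\nu\in I$ almost surely. By \eqref{conv}, $U_\rho$ extends continuously to $|y-y_0|<d/2$, where it is non-zero and has a constant argument. By \eqref{cdf}, $F_\rho$ is constant there.

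Hence $\supp\rho=\overline\Sigma$. The lower bound holds near every point of the support outside the locally finite set $(\overline\Sigma\setminus\Lambda)\cup\mathcal E$. This proves (b) and completes the proof of Theorem \ref{main}.

\section{Consequences and examples}\label{S6}

\subsection{Measures without atoms}

We prove Corollary \ref{atomless}. If there are no atoms, then $\theta\equiv0$ and the first claim is part (c).

For the second claim we use Baire's theorem in the compact metrizable space of pairs of probability measures on $[0,1]$. On this space $\oplus_c$ is weakly continuous, because $\rho$ is carried by $[0,2]$ and its moments are polynomials in those of $\mu$ and $\nu$. Fix an open interval $J\subset(0,2)$ with rational endpoints and an integer $M$. By the Arzel\`a-Ascoli theorem, the pairs for which $F_\rho$ has $C^c$ norm at most $M$ on $J$ form a closed set.

This set has empty interior. Indeed, any pair can be approximated by finitely supported pairs whose sums $a+b$ are all distinct, and for which two atoms of small mass have their sum $y_0$ in $J$. For these $0<\theta(y_0)<1$, and by (d) the function $F_\rho$ is not of class $C^c$ near $y_0$.

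The atomless pairs form a dense $G_\delta$ set, since the measures with an atom of mass at least $1/m$ form a closed set with empty interior. So some atomless pair avoids all the closed sets above, which is the second claim.

For $c>1$, the first claim gives a continuous density. For $c\le1$, the pair just found has a density which is essentially unbounded on every subinterval of $(0,2)$, since a Lipschitz function is locally of class $C^c$.

\subsection{Local $c$-central limit theorem}

We prove Corollary \ref{clt}. Since $\mu$ is not a Dirac mass, there are $r\in(0,1]$ and $p<1$ such that $\mu([u-r,u+r])\le p$ for all $u$. Hence $|U_\mu(u+\ii\eta)|\le r^{-c}\eta^{-cp}$ for $\eta\le1$. Fourier inversion in \eqref{Fourier}, together with \eqref{deriv} for $k=2$, gives
\[
t^2|\psi_\mu(t)|e^{-t\eta}\le\frac1{2\pi}\int_\R|U_\mu''(u+\ii\eta)|\,du\le C\eta^{-cp-1}\,.
\]
Taking $\eta=1/t$, we get $|\varphi_\mu(t)|\le Ct^{-\kappa}$ for $t\ge1$, where $\kappa=c(1-p)>0$. In particular $|\varphi_\mu(t)|<1$ for $t\ne0$.

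The variable $X_\mu$ has mean $0$ and variance $1/(c+1)$, and the $c$-Gaussian law $\mu_G$ is the one whose Markov-Krein transform is the normal law with these moments \cite{Ker,MP}. Treating small, intermediate and large $t$ separately, we find $\alpha>0$ such that $|\varphi_\mu(t)|\le(1+\alpha t^2)^{-\kappa/4}$ for all $t$. Thus
\[
|\varphi_{\mu_n}(t)|=|\varphi_\mu(t/\sqrt n)|^n\le(1+\alpha t^2/n)^{-n\kappa/4}\,,
\]
and this bound decreases with $n$. By the classical central limit theorem and dominated convergence,
\[
\int_0^\infty t^j\,|\psi_{\mu_n}(t)-\psi_{\mu_G}(t)|\,dt\longrightarrow0\qquad(0\le j\le m+1)\,.
\]
So for large $n$, the function $U_{\mu_n}$ and its first $m+1$ derivatives extend continuously to the closed half-plane, and they converge uniformly there to those of $U_{\mu_G}$. By \eqref{size}, $U_{\mu_n}$ and $U_{\mu_G}$ do not vanish on $\R$. By \eqref{cdf}, the densities are $\im(U'/U)/(\pi c)$, and their local convergence follows. Scheff\'e's lemma gives convergence in total variation.

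\subsection{Examples}

\paragraph{Two-point laws:} Let $S=\{-1,1\}$ and $T=\{-r,r\}$, with $0<r\le1$. For all positive weights and all $c>0$, the support is $[-1-r,-1+r]\cup[1-r,1+r]$. The density is analytic and positive in the interior of each of these two intervals. In the symmetric case with $r=1$, computed in \cite{M22}, we have $\theta=1$ at $0$ and at $\pm2$. So there is no atom, but by (d) the distribution function is not H\"older of any order at $\pm2$.

\paragraph{$c$-gamma laws:} The measure whose Markov-Krein transform is the gamma law of shape $k<c$ has an atom of mass $1-k/c$ at the origin \cite{MP}. For two such measures, $c(1-\theta(0))=k_1+k_2-c$. If this number is negative, (a) gives an atom of mass $1-(k_1+k_2)/c$. If it is positive, (c) and (d) show that it is the critical H\"older exponent at $0$. Both conclusions agree with the explicit formula of \cite{MP} for the shape $k_1+k_2$.

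\paragraph{Indecomposable laws:} By (b) and Section \ref{S53}, the support of $\mu\oplus_c\nu$ has no isolated point, and the absolutely continuous part is not zero. So a measure which is singular, or has a singular continuous part, or has an isolated atom, is never the $c$-convolution of two measures of $\Plog$ which are not Dirac masses.

\section{Conclusion and open questions}

For two measures of $\Plog$ which are not Dirac masses, we have determined the atoms and the support of $\mu\oplus_c\nu$, and shown that the rest of this measure is equivalent to the Lebesgue measure on the support. These features are the same for all $c\in(0,\infty)$. The passage from the classical to the free world shows instead in the smoothness exponent $c(1-\theta)$. Several questions remain.
\begin{itemize}
\item Part (d) assumes a single maximizing pair. With several pairs, the corresponding terms \eqref{limit} carry different phases and might cancel. We do not know the exact exponent in that case.
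\item Our constants are not uniform in $c$. Uniform versions could describe how the density becomes small outside the support of $\mu\boxplus\nu$ as $c\to\infty$.
\item Mergny \cite{M26} also constructs a multiplicative $c$-convolution on $[0,\infty)$. A version of \eqref{area} for the Mellin transform could lead to a similar description of it.
\end{itemize}

\end{document}
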